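# The Value of Randomization in Distributionally Robust Optimization under Distorted Expectations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai, Li and Mao proved that, under moment ambiguity and for costs concave in the uncertainty, a distortion function can be replaced by its convex envelope. A decision maker who overweights extreme outcomes then chooses as a risk-averse one would. We ask whether the two still agree when they may toss a coin. We study convex-concave costs, convex decision sets, and ambiguity sets given by a mean, a convex support and convex moment bounds. Randomization is worthless in all such problems if and only if the distortion is convex or its envelope is that of a Conditional Value-at-Risk, the mean included. We then consider distortions $h$ that are positive and concave just to the right of zero and satisfy $1-h(1-t)\asymp t^\beta$ with $0<\beta<1$. There are problems in which randomization removes all but an arbitrarily small fraction of the worst-case risk premium if and only if $\int_0^1(h(t)/t)^{1/(1-\beta)}dt=\infty$. The Tversky–Kahneman function is a borderline case of divergence. For budget-constrained portfolios with fixed mean and covariance, we find an explicit Sharpe ratio above which small randomizations give a first-order gain. This threshold is sharp under a regularity condition on $h$.

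**Keywords:** Distributionally robust optimization, distortion risk measure, convex envelope, randomized decision.

## 1 Introduction

Distributionally robust optimization evaluates a decision under the least favourable distribution that is compatible with the available information. When risk is measured by the distorted expectation $\rho_h$ of Yaari (1987), it takes the form

$$D=\inf_{w\in\mathcal W}\ \sup_{F\in\mathcal F}\ \rho_h(f(w,X)),\tag{1.1}$$

where $w$ is a decision, $f$ is a cost and $X\sim F$. Cai, Li and Mao (2025), henceforth CLM, call this problem distributionally robust risk optimization (DRRO). For costs concave in $x$ and a large family of moment sets, they show that $h$ may be replaced in (1.1) by its convex envelope. In particular, a manager with an inverse S-shaped distortion takes the same decisions as a certain risk-averse manager.

A risk-averse manager who faces a convex problem gains nothing by choosing at random. This suggests a test of how far the equivalence goes. Let the decision be a random vector $W$ with values in $\mathcal W$, independent of $X$, and put

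$$R=\inf_{W}\ \sup_{F\in\mathcal F}\ \rho_h(f(W,X)).\tag{1.2}$$

The adverse distribution may depend on the law of $W$ but not on its realization, and the distortion acts on the overall law of the cost. For which $h$ is $R=D$, and how large can the difference be?

The closest earlier work is that of Delage, Kuhn and Wiesemann (2019), whose model of randomization we adopt. Without ambiguity, they show that deterministic decisions suffice when the problem and the risk measure are convex, or when the risk measure is quasiconcave under mixtures. With ambiguity, they show that under a mild continuity condition every ambiguity-averse risk measure benefits from randomization in some problem with a non-convex feasible region. Delage and Saif (2022) study this benefit in mixed-integer problems. These results do not settle (1.2), where the risk measure is non-convex but the deterministic problem is convex.

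The general ideas are older. Raiffa (1961) observed that a coin can hedge ambiguity. Wakker (1994) relates the shape of a distortion to the attitude towards mixtures, and He et al. (2017) and Henderson et al. (2017) show that prospect-theory agents may randomize in stopping problems with a known law.

The envelope principle has its own literature. It extends the equality of worst-case Value-at-Risk (VaR) and Conditional Value-at-Risk (CVaR) in Zymler et al. (2013). Pesenti et al. (2025) prove it for sets closed under concentration, and Liu et al. (2026) study when it holds on Wasserstein balls. Jin et al. (2025) and Li et al. (2026) treat robust rank-dependent models with nonlinear utilities. These models are formulated for deterministic decisions.

We obtain three results.

1. **A classification** (Theorem 3.2). We have $R=D$ in every convex-concave problem over the moment sets of CLM exactly when $h$ is convex or its envelope is a CVaR distortion.
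2. **An integral test** (Theorem 3.3). Let $N$ be the optimal cost when $X$ is replaced by its mean. For the distortions described in the abstract, the test decides whether a fixed share of the premium $D-N$ always survives randomization. No such share survives for the Tversky–Kahneman distortion, although its envelope keeps the entire premium in every problem.
3. **A threshold** (Theorem 3.5). In the mean-covariance portfolio problem, small randomizations give a first-order gain above an explicit Sharpe ratio. For regular distortions they give none below it.

The mechanism is as follows. The envelope is attained by pooling outcomes into atoms of the cost distribution. A coin splits these atoms again, and the adversary cannot pool across the outcomes of the coin.

Section 2 sets up the model and Section 3 presents the results. Section 4 gives a numerical example and Section 5 concludes. The proofs of the lemmas and of Theorem 3.5 are in the appendix, Section 6.

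## 2 Distortion Risk Measures and Randomized Decisions

A *distortion* is a non-decreasing function $h:[0,1]\to[0,1]$ with $h(0)=h(0+)=0$ and $h(1)=h(1-)=1$. With $h^*(t)=1-h(1-t)$, the distorted expectation of a cost $Y$ is

$$\rho_h(Y)=\int_0^\infty h^*(\mathbb P(Y>y))\,dy-\int_0^\infty h(\mathbb P(Y\le -y))\,dy.\tag{2.1}$$

Thus $h$ near zero weights the best outcomes, and $h^*$ near zero weights the worst. The *CVaR distortions* are $k_\alpha(t)=(t-\alpha)_+/(1-\alpha)$ for $0\le\alpha<1$.

Throughout, $k$ is the largest convex minorant of $h$, $\phi$ is its right derivative, and

$$\Delta=\{t\in(0,1):h(t-)>k(t)\}.$$

The next lemma is a version of Lemma 3.1 of CLM.

**Lemma 2.1.** *The envelope $k$ is a continuous distortion. The set $\Delta$ is open, and it is non-empty if $h$ is not convex. The function $k$ is affine on each component of $\Delta$, and $h-k$ is bounded away from zero on compact subsets of $\Delta$. If $k(\alpha)=0$, then $h=0$ on $[0,\alpha)$.*

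A *rank* of $Y$ is a uniform variable $V$ on $(0,1)$ with $Y=F_Y^{-1}(V)$ almost surely. One exists after enlarging the probability space.

We use standard properties of convex distortions (Föllmer and Schied (2016), Chapter 4). The functional $\rho_k$ is sublinear and respects the increasing convex order. Moreover,

$$\rho_k(Y)\ge\mathbb E[\phi(U)Y]\quad\text{for every uniform }U,\tag{2.2}$$

with equality when $U$ is a rank of $Y$. If $\rho_k(Y)$ is finite, (2.1) gives

$$\Gamma(Y):=\rho_k(Y)-\rho_h(Y)=\int_{\mathbb R}(h-k)(F_Y(y))\,dy\ \ge 0.\tag{2.3}$$

**Definition 2.1.** An *instance* consists of the following.

- A non-empty compact convex set $\mathcal W\subset\mathbb R^n$.
- A continuous cost $f:\mathcal W\times\mathbb R^d\to\mathbb R$, convex in $w$ and concave in $x$.
- A non-empty ambiguity set
$$\mathcal F=\{F:\ \mathbb E_F[X]=m,\ \ \mathbb P_F(X\in G)=1,\ \ \mathbb E_F[g(X)]\le0\text{ for all }g\in\mathcal G\},$$
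where $G$ is closed and convex and $\mathcal G$ is a family of convex functions on $\mathbb R^d$.

We require that $D<\infty$ and that $\rho_k(\max_w|f(w,X)|)<\infty$ for every $F\in\mathcal F$. Both conditions hold when $G$ is compact.

We write $X\in\mathcal F$ when the law of $X$ is in $\mathcal F$. The set $\mathcal F$ is closed under mixtures and, by Jensen's inequality, under conditional expectations. In particular it contains the point mass $\delta_m$. With $N=\min_wf(w,m)$, it follows that

$$N\le R\le D.$$

We use the following result of CLM.

**Theorem 2.2** (CLM, Theorem 3.4). *For every distortion $h$, every instance and every $w\in\mathcal W$,*

$$\sup_{F\in\mathcal F}\rho_h(f(w,X))=\sup_{F\in\mathcal F}\rho_k(f(w,X)).$$

The last lemma of this section provides one distribution that is adverse for all decisions at once.

**Lemma 2.3.** *Fix an instance. Let $\ell\le k$ be a convex distortion with $\ell^*\le Ck^*$ for some constant $C$, and let $c<D$. Then there is a pair $(X,U)$, with $X\in\mathcal F$ and $U$ uniform, such that*

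$$\min_{w\in\mathcal W}\mathbb E[\ell'(U)f(w,X)]>c.$$

**Definition 2.2.** A distortion $h$ is *randomization-proof* if $R=D$ in every instance. If $k\ne k_0$, its *surviving share* is

$$\gamma(h)=\inf\frac{R-N}{D-N},$$

where the infimum is over all instances, of any dimension, with $D>N$.

## 3 The Value of Randomization

### 3.1 The Case of General Distortions

We first make precise the idea that a coin splits atoms. The lemma says that a small independent perturbation opens a first-order gap in (2.3), unless the perturbation vanishes on the quantile levels in $\Delta$.

**Lemma 3.1.** *Let $Y_n=A_n+\delta_nSB_n$, where $\delta_n\downarrow0$ and $S$ is uniform on $[-1,1]$ and independent of $(A_n,B_n)$. Let $V_n$ be a rank of $Y_n$. If $\Gamma(Y_n)=o(\delta_n)$, then $B_n\mathbf 1_\Delta(V_n)\to0$ in probability.*

**Theorem 3.2.** *A distortion $h$ is randomization-proof if and only if it is convex or $k=k_\alpha$ for some $\alpha\in[0,1)$. For every other $h$, we have $R<D$ in an instance with $f(w,x)=wx$, $\mathcal W=[1/2,3/2]$ and $G$ a compact interval.*

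*Proof. Sufficiency.* If $h$ is convex, the Jensen argument of Delage et al. (2019) applies:

$$\rho_h(f(W,X))\ge\rho_h(\mathbb E[f(W,X)\mid X])\ge\rho_h(f(\mathbb EW,X)).$$

If $k=k_0$, then $D=N$ by Theorem 2.2 and Jensen's inequality.

Let $k=k_\alpha$ with $\alpha>0$, and let $c<D$. Lemma 2.3 gives $(X,U)$ with $\min_w\mathbb E[f(w,X)\mid U>\alpha]>c$. Since $\max_w|f(w,X)|$ is integrable, the same inequality holds with some $a<\alpha$ in place of $\alpha$.

Put $X'=\mathbb E[X\mid\mathbf 1_{\{U>a\}}]\in\mathcal F$. By concavity, $f(w,X')>c$ on $\{U>a\}$ for all $w$. So, for any $W$, the distribution function of $f(W,X')$ is at most $a$ to the left of $c$. Lemma 2.1 gives $h(a)=0$, and hence $\rho_h(f(W,X'))\ge c$. Thus $R=D$.

*Necessity.* Let $h$ belong to neither class. Choose a maximal open interval $(a,b)$ on which $k$ is affine and which contains a component of $\Delta$. If $b=1$, then $k(a)>0$, because otherwise $k=k_a$. Define

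$$x_0(u)=\begin{cases}u+\dfrac{2}{1-k(b)}\mathbf 1_{\{u>b\}}-c,&\text{if }b<1,\\[2mm] u-\dfrac{2}{k(a)}\mathbf 1_{\{u<a\}}-c,&\text{if }b=1,\end{cases}$$

with $c$ chosen so that $\int_0^1\phi x_0=0$. In the first case $c\ge2$, so $x_0\le-1$ on $(0,b)$. In the second case $c\le-1$, so $x_0\ge1$ on $(a,1)$.

Let $X_0=x_0(U)$ with $U$ uniform. Let $\mathcal F$ consist of the laws dominated by that of $X_0$ in convex order. This set fits Definition 2.1, with the functions $g_t(x)=(x-t)_+-\mathbb E(X_0-t)_+$ and a compact interval $G$. With $f$ and $\mathcal W$ as stated, Theorem 2.2 gives $D=0$.

Put $W_n=1+S/n$ for $n\ge2$, where $S$ is independent and uniform on $[-1,1]$. Let $U_n$ be the rank of $W_nX_0$. These variables and $X_0$ have continuous laws, and their distribution functions converge uniformly. Hence $U_n\to U$ almost surely, and $\phi(U_n)\to\phi(U)$ in $L^1$ by Scheffé's lemma. By (2.2),

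$$\rho_k(W_nX_0)\le\rho_k(X_0)+n^{-1}\mathbb E[\phi(U_n)SX_0]=o(1/n),$$

since $\rho_k(X_0)=0$ and $\mathbb E[\phi(U)SX_0]=0$.

Suppose that $R=0$. Then there are $X_n\in\mathcal F$, independent of $S$, such that $Y_n=W_nX_n$ satisfies $\rho_h(Y_n)\ge-n^{-2}$. As $Y_n$ is dominated by $W_nX_0$ in convex order,

$$-n^{-2}\le\rho_h(Y_n)\le\rho_k(Y_n)\le o(1/n).$$

Lemma 3.1 gives $X_n\mathbf 1_\Delta(V_n)\to0$ in probability. Therefore $F_{Y_n}^{-1}\to0$ in measure on $\Delta$.

Along a subsequence, $X_n$ and $Y_n$ converge in law to a common limit in $\mathcal F$. Its quantile function $x$ vanishes almost everywhere on $\Delta$. By dominated convergence, $\int_0^1\phi x=0$.

Let $\Psi(t)=\int_t^1(x_0-x)$. The convex order gives $\Psi\ge0$ and $\Psi(0)=0$. By Fubini's theorem,

$$\int_{(0,1)}\Psi\,d\phi=\int_0^1\phi\,(x_0-x)=0.$$

So $\Psi$ vanishes on the support of $d\phi$. By maximality of $(a,b)$, this support contains $b$ in the first case and $a$ in the second.

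In the first case, $\int_t^b(x_0-x)\ge0$ for $t<b$, and monotonicity of $x$ gives $x(t)\le-1$. In the second, $\int_a^t(x_0-x)\le0$ for $t>a$, which gives $x(t)\ge1$. Either way $x$ has no zero in $(a,b)$, a contradiction. $\square$

**Example 3.1.** VaR and Range Value-at-Risk have CVaR envelopes, so they are randomization-proof. So is every concave distortion. The average $\lambda\mathbb E+(1-\lambda)\mathrm{VaR}_\alpha$, with $0<\lambda,\alpha<1$, has envelope $\lambda k_0+(1-\lambda)k_\alpha$. It is therefore not randomization-proof, although both of its terms are.

### 3.2 The Case of Inverse S-Shaped Distortions

We turn to the size of the gain. The following assumption concerns only the two ends of the distortion.

**Assumption 3.1.** The distortion $h$ is positive on $(0,1]$ and concave on $[0,t_1]$ for some $t_1\in(0,1)$. There are $\beta\in(0,1)$ and $c_1,c_2>0$ such that $c_1t^\beta\le h^*(t)\le c_2t^\beta$ on $[0,1]$.

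Put $\nu=1/(1-\beta)$. Since $k^*$ is the least concave majorant of $h^*$, we have

$$c_1t^\beta\le h^*(t)\le k^*(t)\le c_2t^\beta,\qquad k^*(t)\ge t.\tag{3.1}$$

**Theorem 3.3.** *Under Assumption 3.1,*

$$\gamma(h)=0\quad\Longleftrightarrow\quad\int_0^1\Big(\frac{h(t)}t\Big)^{\nu}dt=\infty.$$

*When the integral diverges, the infimum is approached by instances with bilinear costs, a simplex $\mathcal W$, and ambiguity sets specified only by a mean and a simplex support.*

When the integral converges, the adversary uses an adverse distribution with small probability and the mean otherwise. When it diverges, the manager bets on one of many rare events, chosen at random. She pays for only one bet, but the prizes lie at different scales and each is overweighted separately.

*Proof. Part 1: the integral converges.* Fix an instance with $D>N$ and rescale the cost so that $N=0$ and $D=2$.

*Step 1: a discrete adverse distribution.* Choose $s\in(0,1)$ with $h(t)\ge st$ on $[0,1]$. Let $\iota$ interpolate $t^\beta$ linearly between the points $2^{-i}$, $i\ge0$, so that $t^\beta/2\le\iota(t)\le t^\beta$. Define a convex distortion $\ell$ by

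$$\ell^*(t)=\min\{2c_2\,\iota(t),\ 1-s(1-t)\}.$$

This is a concave majorant of $h^*$, so $k^*\le\ell^*\le2c_2t^\beta$.

The function $\ell^*$ is strictly increasing and has countably many linear pieces $I_j$. Write $a_j$ for their lengths and $b_j$ for the increments of $\ell^*$ over them. For all but finitely many $j$, we have $b_j=2c_2(2^\beta-1)a_j^\beta$. Hence there is $c_3>0$, depending only on $h$, such that

$$b_j\ge c_3a_j^\beta,\qquad\sum_{j\in B}b_j\le2c_2\Big(\sum_{j\in B}a_j\Big)^\beta\quad\text{for every index set }B.\tag{3.2}$$

The second inequality uses the concavity of $\ell^*$.

Apply Lemma 2.3 with $c=1$, and replace $X$ by its conditional expectation given the piece $I_j$ that contains $1-U$. This produces $F=\sum_ja_j\delta_{x_j}\in\mathcal F$. By concavity, $\sum_jb_jf(w,x_j)\ge1$ for all $w$. Writing $M_\pm(w)=\sum_jb_jf(w,x_j)^\pm$, we obtain

$$M_+(w)\ge1+M_-(w)\quad\text{for all }w\in\mathcal W.\tag{3.3}$$

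*Step 2: gains are controlled by losses.* Let $W$ be any randomized decision. Put $Y=f(W,X)$ with $X\sim F$, and

$$L=\int_0^\infty\mathbb P(Y>y)^\beta\,dy.$$

This is finite by (3.1) and Definition 2.1. By (3.2),

$$M_+(W)\le2c_2\int_0^\infty\mathbb P(Y>y\mid W)^\beta\,dy.$$

The integrand has $L^{1/\beta}$-norm $\mathbb P(Y>y)^\beta$. Minkowski's integral inequality and (3.3) give

$$1\le\|M_+(W)\|_{1/\beta}\le2c_2L.\tag{3.4}$$

Estimates of this type are classical for Lorentz spaces on products (O'Neil (1968)). Next,

$$\Big(\sum_ja_j\,(f(w,x_j)^-)^{1/\beta}\Big)^\beta\le\sum_ja_j^\beta f(w,x_j)^-\le\frac{M_-(w)}{c_3}\le\frac{M_+(w)}{c_3}.$$

Therefore

$$\|Y^-\|_{1/\beta}\le2c_2L/c_3.\tag{3.5}$$

*Step 3: dilution.* For $0<\eta\le t_1$, let $Y_\eta$ be the cost of $W$ under $\eta F+(1-\eta)\delta_m\in\mathcal F$. Since $f(W,m)\ge0$,

$$\rho_h(Y_\eta)\ge c_1\eta^\beta L-\int_0^\infty h(\eta\,\mathbb P(Y^-\ge y))\,dy.$$

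The last integral equals $\int_0^1\eta h'(\eta u)z(u)\,du$, where $z$ is the decreasing rearrangement of $Y^-$. Concavity gives $h'(t)\le h(t)/t$ on $(0,t_1)$. By Hölder's inequality, the integral is at most

$$\eta^\beta\Big(\int_0^\eta(h(t)/t)^\nu dt\Big)^{1/\nu}\|Y^-\|_{1/\beta}.$$

Choose $\eta$, depending only on $h$, so that the middle factor is at most $c_1c_3/(4c_2)$. Then (3.4) and (3.5) give

$$\rho_h(Y_\eta)\ge\tfrac12c_1\eta^\beta L\ge\frac{c_1\eta^\beta}{4c_2}.$$

Hence $\gamma(h)\ge c_1\eta^\beta/(8c_2)>0$.

*Part 2: the integral diverges.* Fix $\varepsilon\in(0,1/4)$, and put $c=c_1/2$ and $C=c_2/c$. Choose $\tau\in(0,1)$ and then $K>1$ such that

$$C(\nu\tau^{1-\beta}+\tau^\beta)\le\varepsilon,\qquad\max\{K^{-1},K^{-\beta\nu}\}\le\vartheta:=\varepsilon\tau^2/16.$$

Set $\Lambda=8cC\nu/(\varepsilon\tau^2)$, $p_j=(\Lambda K^{-j})^\nu$ and $q_j=cp_j^\beta$. Then

$$\frac{p_j}{q_j}=\frac{\Lambda K^{-j}}c,\qquad q_{j+1}\le\vartheta q_j,\qquad\frac{p_{j+1}}{q_{j+1}}\le\vartheta\,\frac{p_j}{q_j}.\tag{3.6}$$

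*Step 1: the instance.* By concavity, $\{t\in(0,t_1]:h(t)>K^jt\}$ is an interval starting at $0$. Let $u_j$ be its length. Since

$$\int_0^{t_1}(h(t)/t)^\nu dt\le K^\nu\Big(1+\sum_{j\ge1}K^{j\nu}u_j\Big),$$

we have $\sum_ju_j/p_j=\infty$. Hence also $\sum_j\min\{u_j/p_j,\varepsilon/4\}=\infty$. We can therefore choose a finite block $J$ of large consecutive indices and weights $\pi_j$ with

$$p_j\le q_j,\qquad\sum_{j\in J}q_j\le1,\qquad0\le\pi_j\le\min\{u_j/p_j,\varepsilon/4\},\qquad\sum_{j\in J}\pi_j=1.$$

In $\mathbb R^J$, let $\mathcal W=\operatorname{conv}\{e_j:j\in J\}$ and $G=\operatorname{conv}(\{0\}\cup\mathcal W)$. Take $m=(p_j)_{j\in J}$, $\mathcal G=\emptyset$, and

$$f(w,x)=\sum_{j\in J}(\pi_j-\varepsilon w_j)\,\frac{x_j}{q_j}.$$

As $p_j\le q_j$, we have $N\ge-\varepsilon$.

*Step 2: $D\ge1-\varepsilon$.* Let $P$ and $Q$ give $e_j$ the masses $p_j$ and $q_j$ respectively, with the remaining mass at $0$. Then $P\in\mathcal F$. We claim that $Q(B)\le k^*(P(B))$ for every non-empty set $B$ of vertices of $G$.

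If $0\in B$, then $Q(B)\le P(B)\le k^*(P(B))$. Otherwise let $i$ be the smallest index with $e_i\in B$. Then (3.6) and (3.1) give $Q(B)\le2q_i=c_1p_i^\beta\le k^*(P(B))$.

It follows from (2.1) that, for $X\sim P$ and every $w$,

$$\rho_k(f(w,X))\ge\int f(w,\cdot)\,dQ=1-\varepsilon.$$

Theorem 2.2 now gives $D\ge1-\varepsilon$.

*Step 3: $R\le\varepsilon$.* Let $W=e_j$ with probability $\pi_j$, and fix any $X\in\mathcal F$. Put $Z_j=X_j/q_j$ and $\bar Z=\sum_j\pi_jZ_j$. The cost $Y$ equals $\bar Z-\varepsilon Z_j$ on $\{W=e_j\}$.

The first integral in (2.1) is at most $\rho_k(\bar Z)\le\sum_j\pi_j\rho_k(Z_j)$. By (3.1),

$$\rho_k(Z_j)\le C\int_0^1\big(\mathbb P(X_j>t)/p_j\big)^\beta dt.$$

Call $j$ *active* if $\mathbb P(X_j>\tau)\ge\tau p_j$. Markov's inequality gives $\rho_k(Z_j)\le C\nu$ for every $j$. For inactive $j$, splitting the integral at $\tau$ gives $\rho_k(Z_j)\le\varepsilon$. So the first integral in (2.1) is at most

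$$\varepsilon+C\nu\sum_{j\text{ active}}\pi_j.\tag{3.7}$$

Now let $j$ be active and put $s_j=\varepsilon\tau/q_j$. By (3.6) and Markov's inequality,

$$\sum_{i<j}\pi_iZ_i\le\frac\vartheta{q_j}\le\frac{s_j}8,\qquad\mathbb P\Big(\sum_{i>j}\pi_iZ_i>\frac{s_j}8\Big)\le\frac{8\vartheta p_j}{q_js_j}=\frac{\tau p_j}2.$$

On $\{X_j>\tau\}$ we have $(\varepsilon-\pi_j)Z_j\ge3s_j/4$. Since $W$ is independent of $X$,

$$\mathbb P(Y\le-s_j/2)\ge\pi_j\tau p_j/2.$$

The right-hand side is smaller than $u_j$. So the interval $(s_j/4,s_j/2)$ contributes to the second integral in (2.1) at least

$$\frac{s_j}4\,K^j\,\frac{\pi_j\tau p_j}2=\frac{\varepsilon\tau^2\Lambda}{8c}\,\pi_j=C\nu\pi_j.$$

These intervals are disjoint, so their contributions cancel the sum in (3.7). Thus $\rho_h(Y)\le\varepsilon$.

We have shown that $-\varepsilon\le N\le R\le\varepsilon$ and $D\ge1-\varepsilon$. Hence $\gamma(h)\le2\varepsilon/(1-2\varepsilon)$, and $\varepsilon$ was arbitrary. $\square$

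**Example 3.2.** The following distortions satisfy Assumption 3.1.

(i) The function of Tversky and Kahneman (1992), used in the production example of CLM, is
$$h(t)=\frac{t^\alpha}{(t^\alpha+(1-t)^\alpha)^{1/\alpha}},\qquad0.28\le\alpha<1.$$
Here $h(t)\sim t^\alpha$ and $h^*(t)\sim t^\alpha/\alpha$. The integrand is asymptotic to $1/t$, so $\gamma(h)=0$.

(ii) For the function $h(t)=\exp(-(-\ln t)^\alpha)$ of Prelec (1998), with $0<\alpha<1$, we have $h^*(t)\sim t^\alpha$ and $h(t)\ge t^\alpha$ near zero. Again $\gamma(h)=0$.

(iii) For the Beta distortion, $h'(t)\propto t^{\alpha-1}(1-t)^{\beta-1}$ with $0<\alpha,\beta<1$. Here $\gamma(h)=0$ if $\alpha\le\beta$, and $0<\gamma(h)<1$ if $\alpha>\beta$.

Assumption 3.1 excludes distortions with bounded slope at the unfavourable end. For these, the premium can disappear exactly, and one dimension suffices.

**Proposition 3.4.** *Suppose that $1<a:=\sup_{t>0}h^*(t)/t<\infty$ and $\liminf_{t\downarrow0}h(t)/t>1$. Then $N=R<D$ in an instance with $n=d=1$.*

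*Proof.* Choose $b>1$ and $\varepsilon\in(0,1)$ with $h(t)\ge bt$ on $[0,\varepsilon]$. Choose $M$ and $L\ge1$ such that

$$\max\{1,a/b\}<M<a,\qquad\varepsilon L(bM-a)\ge a(1-\varepsilon).$$

Take $\mathcal W=[1,L]$ and $f(w,x)=w\min\{x,Mx\}$. Let $\mathcal F$ be the set of centred laws on $[-1,1]$. Then $N=0$.

Pick $p\in(0,1)$ with $h^*(p)>Mp$, and note that $h(1-p)<1-p$. Let $X$ equal $1-p$ with probability $p$, and $-p$ otherwise. For every $w\in\mathcal W$,

$$\rho_h(f(w,X))=w\big[(1-p)h^*(p)-Mp\,h(1-p)\big]\ge(1-p)(h^*(p)-Mp)>0.$$

Hence $D>0$.

Now let $W=L$ with probability $\varepsilon$, and $W=1$ otherwise. For any $X\in\mathcal F$, put $e=\mathbb EX^+=\mathbb EX^-$. The first integral in (2.1) is at most $a(1-\varepsilon+\varepsilon L)e$. The second is at least

$$\int_0^\infty h(\varepsilon\,\mathbb P(LMX\le-y))\,dy\ge b\varepsilon LMe.$$

By the choice of $L$, we get $R\le0$. $\square$

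### 3.3 The Case of Linear Cost with Fixed Mean and Covariance

The instances above were designed for the purpose. Randomization also helps in the standard portfolio problem.

Let $f(w,x)=w^\top x$ and $\mathcal W=\{w\in\mathbb R^d:\mathbf 1^\top w=1\}$, with $d\ge2$. Let $\mathcal F$ consist of all laws with mean $m$ and covariance $\Sigma\succ0$. This model lies outside Definition 2.1. We define $D$ and $R$ by (1.1) and (1.2), with $W$ bounded.

Write $\|w\|=(w^\top\Sigma w)^{1/2}$ and

$$\kappa=\Big(\int_0^1\phi^2-1\Big)^{1/2},\qquad\theta=\max\{-v^\top m:\ \mathbf 1^\top v=0,\ \|v\|=1\}.$$

The number $\theta$ is the best Sharpe ratio of a zero-cost portfolio. We assume $0<\theta<\kappa<\infty$.

Theorems 3.8 and 3.10 of CLM, which extend Li (2018), show that the worst-case risk of $w$ is $w^\top m+\kappa\|w\|$. This function has a unique minimizer $w^*$ on $\mathcal W$. Let $R(\delta)$ be the value of (1.2) under the restriction $\|W-w^*\|\le\delta$.

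With $\Delta^c=(0,1)\setminus\Delta$, define

$$r^2=\min_{\lambda\in\mathbb R}\int_{\Delta^c}(1-\lambda\phi(t))^2dt,\qquad\theta_h=\frac r{\sqrt{1-r^2}}.\tag{3.8}$$

Replacing $\Delta^c$ by $(0,1)$ gives the value $\kappa^2/(1+\kappa^2)$. Hence $0\le\theta_h\le\kappa$.

**Theorem 3.5.** *In this model, with $0<\theta<\kappa<\infty$, the following hold.*

*(i) If $\theta>\theta_h$, then $\liminf_{\delta\downarrow0}(D-R(\delta))/\delta>0$.*

*(ii) Suppose that $h$ is continuous and that $\Delta$ has finitely many components, each a maximal open interval on which $k$ is affine. If $\theta\le\theta_h$, then $D-R(\delta)=o(\delta)$.*

*(iii) If $\limsup_{t\downarrow0}h(t)/t=\infty$, then $R<D$ on both sides of the threshold.*

To neutralize a small randomization, the adversary needs a worst-case distribution under which all portfolios have the same cost on the pooled events. The covariance constraint allows this exactly when $\theta\le\theta_h$.

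Part (iii) uses a rare large deviation from $w^*$ instead. It applies to the Tversky–Kahneman function with $1/2<\alpha<1$, for which $\kappa$ is finite.

## 4 Numerical Example

Consider the distortion of Xu and Zhou (2013). It equals $2t-2t^2$ on $[0,\frac12]$ and $2t^2-2t+1$ on $[\frac12,1]$.

In Proposition 3.4 we may take $a=2$, $\varepsilon=1/4$, $b=M=3/2$ and $L=24$. The choice $p=1/8$ shows that a deterministic exposure $w\in[1,24]$ has worst-case risk at least $23w/512$. A manager who cannot randomize therefore chooses the smallest exposure. With a coin, she can take the largest exposure with probability $1/4$ and the smallest otherwise, and her worst-case risk falls to zero. The manager whose distortion is the envelope gains nothing from any such lottery.

For the portfolio problem, $\Delta=(0,1/\sqrt2)$ and $\phi(t)=4t-2$ on $\Delta^c$. Hence

$$r^2=1-\frac1{\sqrt2}-\frac{3(\sqrt2-1)^2}{16-10\sqrt2}\approx0.0158,\qquad\theta_h\approx0.127,\qquad\kappa\approx0.323.$$

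The condition in Theorem 3.5(ii) holds. So, for $0<\theta<\kappa$, small randomizations give a first-order gain precisely when $\theta$ exceeds $\theta_h$.

## 5 Conclusion

The convex envelope describes the deterministic choices of a DRRO decision maker. It also gives her optimal value under randomization in every instance only when the distortion is convex or has a CVaR envelope. For common inverse S-shaped distortions, the value of randomizing can approach the whole worst-case risk premium.

Three questions remain open. We have not computed $\gamma(h)$ when it lies strictly between zero and one. We do not know whether the conclusion of Theorem 3.3 holds in a fixed dimension. We also give no algorithm for finding an optimal randomized decision.

## References

Cai, J., Li, J. Y.-M. and Mao, T. (2025). Distributionally robust optimization under distorted expectations. *Operations Research*, **73**(2), 969–985. Results are numbered here as in the manuscript of March 30, 2020.

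Delage, E., Kuhn, D. and Wiesemann, W. (2019). "Dice"-sion-making under uncertainty: When can a random decision reduce risk? *Management Science*, **65**(7), 3282–3301.

Delage, E. and Saif, A. (2022). The value of randomized solutions in mixed-integer distributionally robust optimization problems. *INFORMS Journal on Computing*, **34**(1), 333–353.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences*, **39**(1), 42–47.

Föllmer, H. and Schied, A. (2016). *Stochastic Finance: An Introduction in Discrete Time*, 4th ed. De Gruyter.

He, X. D., Hu, S., Obłój, J. and Zhou, X. Y. (2017). Path-dependent and randomized strategies in Barberis' casino gambling model. *Operations Research*, **65**(1), 97–103.

Henderson, V., Hobson, D. and Tse, A. S. L. (2017). Randomized strategies and prospect theory in a dynamic context. *Journal of Economic Theory*, **168**, 287–300.

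Jin, G., Laeven, R. J. A. and den Hertog, D. (2025). Robust optimization of rank-dependent models with uncertain probabilities. arXiv:2502.11780.

Li, J. Y.-M. (2018). Closed-form solutions for worst-case law invariant risk measures with application to robust portfolio optimization. *Operations Research*, **66**(6), 1533–1541.

Li, Z., Peng, Y., Shao, H. and Teo, C.-P. (2026). The geometry of worst-case distributions: Distorted utilities under moment ambiguity. arXiv:2606.24294.

Liu, Y., Wang, Q. and Wang, Y. (2026). Robust distortion riskmetrics under Wasserstein ambiguity. arXiv:2610.09622.

O'Neil, R. (1968). Integral transforms and tensor products on Orlicz spaces and $L(p,q)$ spaces. *Journal d'Analyse Mathématique*, **21**, 1–276.

Pesenti, S. M., Wang, Q. and Wang, R. (2025). Optimizing distortion riskmetrics with distributional uncertainty. *Mathematical Programming*.

Prelec, D. (1998). The probability weighting function. *Econometrica*, **66**, 497–527.

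Raiffa, H. (1961). Risk, ambiguity, and the Savage axioms: Comment. *Quarterly Journal of Economics*, **75**(4), 690–694.

Tversky, A. and Kahneman, D. (1992). Advances in prospect theory: Cumulative representation of uncertainty. *Journal of Risk and Uncertainty*, **5**, 297–323.

Wakker, P. (1994). Separating marginal utility and probabilistic risk aversion. *Theory and Decision*, **36**, 1–44.

Xu, Z. Q. and Zhou, X. Y. (2013). Optimal stopping under probability distortion. *Annals of Applied Probability*, **23**(1), 251–282.

Yaari, M. E. (1987). The dual theory of choice under risk. *Econometrica*, **55**, 95–115.

Zymler, S., Kuhn, D. and Rustem, B. (2013). Distributionally robust joint chance constraints with second-order moment information. *Mathematical Programming*, **137**, 167–198.

## 6 Appendix

### 6.1 Proof of Lemma 2.1

The function $k$ is convex and $0\le k\le h$. So it is non-decreasing and continuous on $[0,1)$. For each $s<1$, the function $t\mapsto h(s)(t-s)_+/(1-s)$ is a convex minorant of $h$. This gives $k(1-)=k(1)=1$. It also shows that $h(s)>0$ implies $k>0$ on $(s,1]$, which is the last assertion.

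The function $h(t-)-k(t)$ is lower semicontinuous. Hence $\Delta$ is open and $h-k$ is bounded away from zero on its compact subsets. If $h(t)>k(t)$, then all points slightly to the right of $t$ lie in $\Delta$.

Near a point of $\Delta$, some constant lies strictly between $k$ and $h$. Replacing $k$ by its chord over a small interval around that point gives a convex minorant of $h$ that is at least $k$. So $k$ equals the chord, and it is affine on each component of $\Delta$. $\square$

### 6.2 Proof of Lemma 2.3

The joint laws of pairs $(X,U)$, with $X\in\mathcal F$ and $U$ uniform, form a convex set. The quantity $\mathbb E[\ell'(U)f(w,X)]$ is affine in this joint law and convex in $w$. It is finite and continuous in $w$ by dominated convergence, because

$$\mathbb E\big[\ell'(U)\max_w|f(w,X)|\big]\le C\rho_k\big(\max_w|f(w,X)|\big)<\infty.$$

The minimax theorem of Fan (1953) applies to a real function that is convex and continuous on a compact convex set in one variable and concave in the other. Together with (2.2) for $\ell$, it gives

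$$\sup_{(X,U)}\min_w\mathbb E[\ell'(U)f(w,X)]=\min_w\sup_{F\in\mathcal F}\rho_\ell(f(w,X))\ge D.\qquad\square$$

### 6.3 Proof of Lemma 3.1

Let $[u,v]\subset\Delta$ and $c=\inf_{[u,v]}(h-k)>0$. Put $I_n=[F_{Y_n}^{-1}(u),F_{Y_n}^{-1}(v)]$. In the interior of $I_n$ we have $u\le F_{Y_n}\le v$. So (2.3) gives $|I_n|\le\Gamma(Y_n)/c=o(\delta_n)$.

Fix $\varepsilon>0$. Given $(A_n,B_n)$ with $|B_n|>\varepsilon$, the variable $Y_n$ has a density bounded by $1/(2\varepsilon\delta_n)$. Hence

$$\mathbb P(V_n\in[u,v],\,|B_n|>\varepsilon)\le\mathbb P(Y_n\in I_n,\,|B_n|>\varepsilon)\le\frac{|I_n|}{2\varepsilon\delta_n}\to0.$$

Finitely many such intervals cover $\Delta$ up to a set of arbitrarily small measure. Since each $V_n$ is uniform, the claim follows. $\square$

### 6.4 Proof of Theorem 3.5

Put $\mu=w^{*\top}m$ and $\sigma=\|w^*\|>0$, so that $D=\mu+\kappa\sigma$. Choose a $\Sigma$-orthonormal basis $v_1,\dots,v_{d-1}$ of $\{v:\mathbf 1^\top v=0\}$ with $v_1^\top m=-\theta$ and $v_i^\top m=0$ for $i\ge2$.

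Let $Z=(w^{*\top}X-\mu)/\sigma$ and $\zeta_i=v_i^\top X$. Optimality of $w^*$ gives $v_i^\top m+\kappa v_i^\top\Sigma w^*/\sigma=0$. Since $w^*,v_1,\dots,v_{d-1}$ is a basis of $\mathbb R^d$, we have $X\in\mathcal F$ if and only if

$$\mathbb EZ=0,\quad\mathbb EZ^2=1,\quad\mathbb E\zeta_1=-\theta,\quad\mathbb E\zeta_1^2=1+\theta^2,\quad\mathbb E[Z\zeta_1]=\theta/\kappa,\tag{6.1}$$

and each $\zeta_i$ with $i\ge2$ is centred, has variance one, and is uncorrelated with the other coordinates.

Take $W=w^*+Tv_1$, with $T$ bounded and independent of $X$. Its cost is $Y=\mu+\sigma Z+T\zeta_1$. Let $V$ be a rank of $Y$ and put $\widehat Y=\mu+\sigma(\phi(V)-1)/\kappa$. By (2.2),

$$\mathbb E(Y-\widehat Y)^2=\mathbb E(Y-\mu)^2+\sigma^2-\frac{2\sigma}\kappa\big(\rho_k(Y)-\mathbb EY\big).$$

On substituting (6.1), the terms in $\mathbb ET$ cancel and we obtain

$$D-\rho_h(Y)=\Gamma(Y)+\frac\kappa{2\sigma}\Big(\mathbb E(Y-\widehat Y)^2-(1+\theta^2)\,\mathbb ET^2\Big).\tag{6.2}$$

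Finally, let $\chi=1-\lambda\phi$, where $\lambda$ attains the minimum in (3.8). Then

$$\int_{\Delta^c}\chi\phi=0,\qquad\int_{\Delta^c}\chi=\int_{\Delta^c}\chi^2=r^2.\tag{6.3}$$

*Proof of (i).* Suppose that $D-R(\delta_n)=o(\delta_n)$ for some $\delta_n\downarrow0$. Take $T=\delta_nS$, with $S$ uniform on $[-1,1]$. There are $X_n\in\mathcal F$ whose costs $Y_n$ satisfy $D-\rho_h(Y_n)\le o(\delta_n)$. Write $Z_n$, $\zeta_{1,n}$ and $V_n$ for the associated variables.

By (6.2), $\Gamma(Y_n)=o(\delta_n)$ and $\kappa Z_n-(\phi(V_n)-1)\to0$ in $L^2$. With (6.1), the second fact gives $\mathbb E[\phi(V_n)\zeta_{1,n}]\to0$. Hence $\mathbb E[\chi(V_n)\zeta_{1,n}]\to-\theta$.

The variables $\chi(V_n)\zeta_{1,n}$ are uniformly integrable, because $\chi\in L^2(0,1)$ and $\zeta_{1,n}$ is bounded in $L^2$. By Lemma 3.1, their expectation over $\{V_n\in\Delta\}$ tends to zero. The Cauchy–Schwarz inequality on $\{V_n\notin\Delta\}$ then gives $\theta\le r\sqrt{1+\theta^2}$. This says that $\theta\le\theta_h$, a contradiction.

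*Proof of (ii).* The assumption $0<\theta\le\theta_h$ gives $r>0$ and $\theta^2/r^2\le1+\theta^2$. Let $U$ be uniform, let $\epsilon_i$ be independent fair signs, and put $\xi_i=\epsilon_i\mathbf 1_{\Delta^c}(U)/|\Delta^c|^{1/2}$. Define

$$Z=\frac{\phi(U)-1}\kappa,\qquad\zeta_1=-\frac\theta{r^2}\,\chi(U)\mathbf 1_{\Delta^c}(U)+\Big(1+\theta^2-\frac{\theta^2}{r^2}\Big)^{1/2}\xi_1,\qquad\zeta_i=\xi_i\quad(i\ge2).$$

By (6.3), these variables define some $X\in\mathcal F$, and $\mathbb E[\phi(U)\zeta_i]=0$ for all $i$.

Let $\|W-w^*\|\le\delta$, and put $Y=W^\top X$ and $Y^\circ=\mu+\sigma Z$. By (2.2), $\rho_k(Y)\ge\mathbb E[\phi(U)Y]=D$. It remains to prove that $\Gamma(Y)=o(\delta)$ uniformly in $W$.

Let $(a,b)$ be a component of $\Delta$. On $\{a<U<b\}$, both $Y$ and $Y^\circ$ equal a constant $y_0$. By maximality of $(a,b)$, we have $\mathbb P(Y^\circ<y_0)=a$ and $\mathbb P(Y^\circ\le y_0)=b$. For a constant $C$ independent of $W$,

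$$|Y-Y^\circ|\le C\delta\,(1+|Y^\circ-y_0|).$$

If $C\delta\le1$, this shows that $F_Y\le a$ to the left of $y_0-C\delta$ and $F_Y\ge b$ to the right of $y_0+C\delta$. It also shows that $Y-y_0$ and $Y^\circ-y_0$ differ in sign with probability at most

$$\omega(\delta)=\mathbb P\big(0<|Y^\circ-y_0|\le C\delta(1+|Y^\circ-y_0|)\big),$$

which tends to zero with $\delta$. Hence $F_Y$ takes no value in $(a+\omega(\delta),\,b-\omega(\delta))$.

The function $h-k$ is continuous and vanishes outside $\Delta$. So the set $\{y:a<F_Y(y)<b\}$ contributes at most $2C\delta\cdot o(1)$ to (2.3). Summing over the finitely many components proves (ii).

*Proof of (iii).* Put $y_1=\mu-\sigma/\kappa$, so that $\widehat Y\ge y_1$. Choose $t$ with $\mu-\theta t\le y_1-3$. Let $T=t$ with probability $\varepsilon$, and $T=0$ otherwise. By Cantelli's inequality, for every $X\in\mathcal F$,

$$F_Y(y_1-2)\ge c\varepsilon,\qquad c=(1+\|w^*+tv_1\|^2)^{-1}.$$

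Suppose that $R=D$. For each $\varepsilon\in(0,1)$ there is then $X\in\mathcal F$ with $D-\rho_h(Y)\le\varepsilon$. By (6.2), both $\Gamma(Y)$ and $\mathbb E(Y-\widehat Y)^2$ are at most $C\varepsilon$, with $C$ independent of $\varepsilon$. Chebyshev's inequality gives $F_Y(y_1-1)\le C\varepsilon$.

Restricting (2.3) to $[y_1-2,y_1-1]$ and using $k(u)\le u$, we obtain

$$C\varepsilon\ge\Gamma(Y)\ge h(c\varepsilon)-C\varepsilon.$$

So $h(u)/u$ is bounded near zero, contrary to the assumption. $\square$
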